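# A Short Proof of the Limit Cut Theorem for Rank-Modulated Degree Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank-modulated degree (RMD) graphs adapt spectral clustering to unbalanced data by giving fewer neighbors to points of low estimated density. They are justified by a theorem of Qian and Saligrama on the limiting Ratio-Cut (RCut) and normalized cut (NCut) of a hyperplane. The existing argument computes the expected cut and then appeals to concentration of the cut. We give a short, self-contained proof that needs neither step. One Chernoff bound on cell counts turns sums over the sample into integrals, and the limits follow by dominated convergence. The proof treats the actual data-dependent degrees, uses no derivatives of the density, and gives almost sure convergence for $\log n\ll k\ll n$ in every dimension. It confirms the published RCut limit. The balancing factor in the published NCut limit is incorrect in general, and we prove the correct formula.

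## 1 Introduction

The value of a graph cut on a large sample depends on how the graph was built. Maier et al. (2008) made this precise by finding the limiting NCut of a hyperplane on $k$-nearest neighbor ($k$-NN) graphs. Qian and Saligrama (2013) stated the corresponding limit for RMD graphs, in which each degree is set by a density rank of the kind studied by Zhao and Saligrama (2009). The journal version is Aksoylar et al. (2017).

Their proof is an outline that follows Maier et al. It approximates the expected cut by integrating over spherical caps of random radius, and it refers to the $k$-NN case for concentration by McDiarmid's inequality. A full account of that method, including its boundary estimates, is given by Maier et al. (2013). The outline also replaces each empirical rank by its limit, so the dependence of the degrees on the whole sample is not treated.

Another line of work compares graph sums with integrals through a map that moves each point of space to a nearby sample point (García Trillos and Slepčev, 2016). García Trillos (2019) obtains variational limits of $k$-NN cuts in this way, using optimal matching bounds and nonlocal functionals of variable bandwidth. Following Müller and Penrose (2020), Caroccia et al. (2020, Lemma 3.1) showed that binning can replace the matching bounds, and Calder and García Trillos (2022) used this for $k$-NN Laplacians. Our Lemma 3 is a version of this binning device. Our Lemma 4 is a form of the consistency of nearest neighbor density estimates (Devroye and Wagner, 1977). Both are proved below. Rescaling around a point of a surface is also standard; see Yukich (2015).

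Our observation is that after binning and rescaling, the indicator of a crossing edge simply converges pointwise. No mean or variance of the cut is needed, and neither is an independence property of the degrees or an error estimate near the boundary. The same argument gives the limits of the ranks and the volumes.

Section 2 fixes the setting and Section 3 recalls the RMD graph. Section 4 states the theorems. Section 5 shows by example that two corrections to the published statements are necessary. Proofs are in the appendix.

## 2 Problem Definition

Let $x_1,x_2,\ldots$ be i.i.d. with law $\mu$ and density $f$ on $\mathbb R^d$, and let $V=\{x_1,\ldots,x_n\}$. The density vanishes outside a compact set $C$ with interior $C^\circ$. A fixed hyperplane $S$ splits $C$ into $C^\pm$ and $V$ into $V^\pm$. We write $B(x,r)$ for a closed ball and $\eta_d$ for the volume of the unit ball, with $\eta_0=1$. Surface measure on $S$ is written $ds$; for $d=1$ it is counting measure.

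**Regularity conditions:**

- **(A1)** $0<f_{\min}\le f\le f_{\max}$ on $C$, $f$ is continuous on $C^\circ$, and $\mu\{f=c\}=0$ for every $c$.
- **(A2)** $\mu(\partial C)=0$, and there is $c_0>0$ with $\mu(B(x,r))\ge c_0r^d$ for all $x\in C$ and $0<r\le1$.
- **(A3)** $S\cap\partial C$ has surface measure zero, and $\mu(C^\pm)>0$.

Condition (A1) is weaker than the regularity conditions of Qian and Saligrama. Conditions (A2) and (A3) follow from the general assumptions of Maier et al. (2008), which Aksoylar et al. (2017) name as the remaining hypotheses of the theorem.

### 2.1 Graph Partitioning Objectives

For an unweighted directed graph on $V$, let $cut_n(S)$ count the edges whose ends lie on opposite sides of $S$, in either direction. Let $vol(V^\pm)$ be the sum of the out-degrees over $V^\pm$. Define

$$
RCut_n(S)=cut_n(S)\Big(\frac1{|V^+|}+\frac1{|V^-|}\Big),\qquad
NCut_n(S)=cut_n(S)\Big(\frac1{vol(V^+)}+\frac1{vol(V^-)}\Big).
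$$

These are the normalizations used in the theorem and appendix of Qian and Saligrama. The definitions in their Section 2 carry extra factors $|V|$ and $vol(V)$. Undirected graphs are covered at the end of our appendix.

## 3 RMD Graphs: Main Steps

The construction has integer parameters $k=k_n$ and $l=l_n$, and a constant $\lambda\in(0,1]$.

**(1) Rank Computation:** Let $D_{(j)}(y)$ be the distance from $y$ to the $j$-th nearest point of $V\setminus\{y\}$. Set

$$
G(y)=\frac1l\sum_{j=l+1}^{2l}D_{(j)}(y),\qquad
R(y)=\frac1n\sum_{v\in V}\mathbb I\{G(y)\le G(v)\}.
$$

**(2) Graph Construction:** Draw an edge from each $v\in V$ to each of its $\deg(v)$ nearest neighbors, where

$$
\deg(v)=k\big(\lambda+2(1-\lambda)R(v)\big),
$$

rounded up or down to an integer. Thus $\deg(v)\le2k$, and $\lambda=1$ gives the $k$-NN graph.

## 4 Analysis

The limits are expressed through

$$
p(y)=\mu\{x:f(x)\le f(y)\},\qquad \rho(y)=\lambda+2(1-\lambda)p(y),\qquad \nu(A)=\int_A\rho\,d\mu .
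$$

We begin with the ranks. The point at which the rank is evaluated may move with $n$ and may depend on the sample, so the result applies directly to vertices of the graph.

**Theorem 1.** *Assume (A1), (A2), $l/n\to0$ and $l/\log n\to\infty$. Almost surely, for every $y\in C^\circ$ and every sequence $y_n\to y$,*

$$R(y_n)\longrightarrow p(y).$$

The main result is the limit cut theorem.

**Theorem 2.** *Assume in addition (A3), $k/n\to0$ and $k/\log n\to\infty$. Put*

$$
I_S=C_d\int_{S\cap C}f(s)^{1-\frac1d}\rho(s)^{1+\frac1d}\,ds,\qquad C_d=\frac{2\eta_{d-1}}{(d+1)\eta_d^{1+1/d}} .
$$

*Then on the RMD graph, almost surely,*

$$
\frac1k\sqrt[d]{\frac nk}\,RCut_n(S)\longrightarrow\Big(\frac1{\mu(C^+)}+\frac1{\mu(C^-)}\Big)I_S, \tag{1}
$$

$$
\sqrt[d]{\frac nk}\,NCut_n(S)\longrightarrow\Big(\frac1{\nu(C^+)}+\frac1{\nu(C^-)}\Big)I_S. \tag{2}
$$

**Remark:**

(1) Eq.(1) is the published RCut limit. The published theorem requires $k/\sqrt n\to\infty$ when $d=1$, which is not needed here. It leaves $l$ unspecified; the accompanying proof takes $l$ to be a power of the subsample size, and the experiments take $l\approx\sqrt n$.

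(2) The published NCut limit has $\mu$ where Eq.(2) has $\nu$. It rests on the claim $vol(V^\pm)/(nk)\to\mu(C^\pm)$. However, the degrees average asymptotically to $k$ over the whole sample, and they need not do so on each side of $S$. Since $\nu(C)=1$, the two balancing factors agree exactly when $\nu(C^+)$ equals $\mu(C^+)$ or $\mu(C^-)$.

## 5 Examples

Take $d=1$, $\lambda=\frac12$ and $f(x)=\frac12+x$ on $[0,1]$. This density satisfies our conditions and the published ones. Here $p(x)=(x+x^2)/2$ is the distribution function, and $\rho=\frac12+p$.

**The NCut Balancing Factor:** Let $S$ be the median. Then $\rho(S)=1$ and $I_S=C_1=\frac14$, so the published formula gives the NCut limit $1$. But $\nu(C^-)=\int_0^{1/2}(\frac12+u)\,du=\frac38$, and by Eq.(2) the limit is $\frac14(\frac83+\frac85)=\frac{16}{15}$.

**Ranks on the Boundary:** The published rank theorem does not explicitly restrict $y$ to $C^\circ$, but the restriction is needed. A small ball around $y=1$ has, to first order, the mass of an equal ball around $\frac14$. The proofs of Lemma 4 and Theorem 1 therefore give $R(1)\to p(\frac14)=\frac5{32}$, whereas $p(1)=1$.

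## 6 Conclusions

The limit cut theorem for RMD graphs follows from one fact about the sample: small cells contain about the expected number of points. Ranks, volumes and the cut are then integrals of bounded functions that converge almost everywhere. The argument includes the unweighted $k$-NN limit as the case $\lambda=1$. Unlike the longer analysis of Maier et al. (2013), it gives no rate of convergence.

## References

C. Aksoylar, J. Qian and V. Saligrama (2017). Clustering and community detection with imbalanced clusters. *IEEE Trans. Signal Inf. Process. Netw.* 3. arXiv:1608.07605.

J. Calder and N. García Trillos (2022). Improved spectral convergence rates for graph Laplacians on ε-graphs and k-NN graphs. *Appl. Comput. Harmon. Anal.* 60. arXiv:1910.13476.

M. Caroccia, A. Chambolle and D. Slepčev (2020). Mumford–Shah functionals on graphs and their asymptotics. *Nonlinearity* 33. arXiv:1906.09521.

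L. Devroye and T. Wagner (1977). The strong uniform consistency of nearest neighbor density estimates. *Ann. Statist.* 5.

N. García Trillos (2019). Variational limits of k-NN graph-based functionals on data clouds. *SIAM J. Math. Data Sci.* 1. arXiv:1607.00696.

N. García Trillos and D. Slepčev (2016). Continuum limit of total variation on point clouds. *Arch. Ration. Mech. Anal.* 220.

M. Maier, U. von Luxburg and M. Hein (2008). Influence of graph construction on graph-based clustering measures. *NIPS* 21.

M. Maier, U. von Luxburg and M. Hein (2013). How the result of graph clustering methods depends on the construction of the graph. *ESAIM Probab. Stat.* 17. arXiv:1102.2075.

T. Müller and M. Penrose (2020). Optimal Cheeger cuts and bisections of random geometric graphs. *Ann. Appl. Probab.* 30.

J. Qian and V. Saligrama (2013). Spectral clustering with unbalanced data. arXiv:1302.5134.

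J. Yukich (2015). Surface order scaling in stochastic geometry. *Ann. Appl. Probab.* 25. arXiv:1312.6595.

M. Zhao and V. Saligrama (2009). Anomaly detection with score functions based on nearest neighbor graphs. *NIPS* 22.

## Appendix: Proofs of Theorems

Define $\delta=\delta_n$ by $n\delta^d=\sqrt{\min(k,l)\log n}$, so that $\log n\ll n\delta^d\ll\min(k,l)$. For Theorem 1 alone, take $k=l$. Lemma 3 below provides, almost surely and for all large $n$, maps $T_n:C\to V$ with

$$
|T_nx-x|\le\delta\ \text{ for all }x\in C,\qquad \max_{v\in V}\big|n\,\mu(T_n^{-1}v)-1\big|\to0. \tag{3}
$$

Fix a sample sequence for which Eq.(3) holds. After discarding a null event, its points lie in $C\setminus S$ and their pairwise distances are distinct and positive. Everything except the proof of Lemma 3 is now deterministic.

By Eq.(3), uniformly over all nonnegative functions $\phi$ on $V$ and $\psi$ on $V^2$,

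$$
\begin{aligned}
\frac1n\sum_{v}\phi(v)&=(1+o(1))\int\phi(T_nx)\,d\mu(x),\\
\frac1{n^2}\sum_{u,v}\psi(u,v)&=(1+o(1))\iint\psi(T_nx,T_ny)\,d\mu(x)\,d\mu(y).
\end{aligned} \tag{4}
$$

**Proof of Theorem 1:** Let $y_n\to y\in C^\circ$. By Lemma 4(b),

$$D_{(j)}(y_n)\Big/\Big(\frac j{n\eta_d}\Big)^{1/d}\to f(y)^{-1/d}.$$

This holds uniformly over $l<j\le2l$, because we may apply the lemma to the worst $j$ for each $n$. Averaging over $j$ gives

$$
G(y_n)/a_n\to f(y)^{-1/d},\qquad a_n=\frac1l\sum_{j=l+1}^{2l}\Big(\frac j{n\eta_d}\Big)^{1/d}. \tag{5}
$$

Since $T_nx\to x$, Eq.(5) also gives $G(T_nx)/a_n\to f(x)^{-1/d}$ for every $x\in C^\circ$. By Eq.(4),

$$R(y_n)=(1+o(1))\int\mathbb I\{G(y_n)\le G(T_nx)\}\,d\mu(x).$$

The integrand tends to $\mathbb I\{f(x)\le f(y)\}$ whenever $x\in C^\circ$ and $f(x)\ne f(y)$, which holds for $\mu$-almost every $x$. Dominated convergence gives $R(y_n)\to p(y)$. ∎

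**Proof of Theorem 2:** Let $h=(k/n)^{1/d}$, so that $\delta=o(h)$. It suffices to prove

$$
\frac{|V^\pm|}n\to\mu(C^\pm),\qquad \frac{vol(V^\pm)}{nk}\to\nu(C^\pm),\qquad \frac{cut_n(S)}{nkh}\to I_S. \tag{6}
$$

Write $r_n(u)=D_{(\deg u)}(u)$, so that $(u,v)$ is an edge exactly when $0<|u-v|\le r_n(u)$. Suppose $v_n\in V$ and $v_n\to y\in C^\circ$. Theorem 1, followed by Lemma 4(b) with $j=\deg(v_n)$, gives

$$
\frac{\deg(v_n)}k\to\rho(y),\qquad \frac{r_n(v_n)}h\to r(y):=\Big(\frac{\rho(y)}{\eta_df(y)}\Big)^{1/d}. \tag{7}
$$

*Balancing terms.* Apply Eq.(4) to $\phi=\mathbb I_{V^\pm}$ and to $\phi=\mathbb I_{V^\pm}\deg/k$, both of which are at most $2$. For $x\in C^\circ\setminus S$, the integrands tend to $\mathbb I_{C^\pm}(x)$ and $\mathbb I_{C^\pm}(x)\rho(x)$. Dominated convergence gives the first two limits in Eq.(6).

*Cut term.* Let $\chi_n(x,y)=1$ if $x,y\in C$ and $(T_nx,T_ny)$ is an edge crossing $S$, and let $\chi_n(x,y)=0$ otherwise. Let $e$ be a unit normal of $S$, and substitute

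$$x=s+hte,\qquad y=x+hz,\qquad (s,t,z)\in S\times\mathbb R\times\mathbb R^d .$$

The Jacobian is $h^{d+1}$ and $n^2h^{d+1}=nkh$, so Eq.(4) gives

$$
\frac{cut_n(S)}{nkh}=(1+o(1))\int_S\int_{\mathbb R^d}\int_{\mathbb R}\chi_n(x,y)f(x)f(y)\,dt\,dz\,ds. \tag{8}
$$

The integrand is at most $f_{\max}^2$, and for large $n$ it vanishes outside a fixed bounded set. Indeed, by Lemma 4(a) with $j=2k$, every edge has length at most $2Lh$. If $\chi_n=1$, such an edge meets $S$ and has its ends within $\delta\le h$ of $x$ and $y$. Hence $|t|,|z|\le2L+2$, and $s$ lies in the projection of $C$ onto $S$.

Now fix $(s,t,z)$. By (A3) we may assume $s\notin\partial C$. If $s\notin C$, the integrand is eventually zero. If $s\in C^\circ$, then eventually $x,y\in C$, and:

- $f(x)f(y)\to f(s)^2$;
- $|T_ny-T_nx|/h\to|z|$, while $r_n(T_nx)/h\to r(s)$ by Eq.(7), since $T_nx\to s$;
- the signed distances of $T_nx$ and $T_ny$ from $S$, divided by $h$, tend to $t$ and $t+z\cdot e$.

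So, outside the null set where $|z|=r(s)$ or $t(t+z\cdot e)=0$, the integrand tends to

$$f(s)^2\;\mathbb I\{|z|<r(s)\}\;\mathbb I\{t(t+z\cdot e)<0\}.$$

The last factor confines $t$ to an interval of length $|z\cdot e|$. Moreover,

$$
\int_{|z|<r}|z\cdot e|\,dz=2\eta_{d-1}\int_0^ru\,(r^2-u^2)^{\frac{d-1}2}\,du=\frac{2\eta_{d-1}}{d+1}\,r^{d+1}.
$$

By dominated convergence, Eq.(8) tends to

$$\frac{2\eta_{d-1}}{d+1}\int_{S\cap C}f(s)^2\,r(s)^{d+1}\,ds=I_S. \qquad ∎$$

**Lemma 3.** *Assume (A2), $\delta\to0$ and $n\delta^d/\log n\to\infty$. Almost surely there are Borel maps $T_n:C\to V$, defined for all large $n$, that satisfy Eq.(3).*

*Proof.* Choose a nonrandom maximal subset of $C$ whose points are more than $\delta/2$ apart. Partition $C$ into cells according to the nearest chosen point, breaking ties in a fixed order. The cell $Q$ of a chosen point $a$ satisfies

$$C\cap B(a,\delta/4)\subset Q\subset B(a,\delta/2).$$

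So $Q$ has diameter at most $\delta$, and $n\mu(Q)\ge m_n:=c_0n(\delta/4)^d\gg\log n$. In particular, there are at most $n$ cells for large $n$.

The number $N_Q$ of sample points in $Q$ is binomial with mean $n\mu(Q)$. For $0<\epsilon<1$, Chernoff's bound states that

$$\mathbb P\big(|N_Q-n\mu(Q)|>\epsilon\, n\mu(Q)\big)\le2e^{-\epsilon^2n\mu(Q)/3}.$$

The sum over all cells is at most $2ne^{-\epsilon^2m_n/3}$, which is summable in $n$. The Borel–Cantelli lemma, applied with $\epsilon=\frac12,\frac13,\ldots$, shows that almost surely $N_Q/(n\mu(Q))\to1$ uniformly in $Q$.

Since $\mu$ has a density, parallel hyperplanes can slice each $Q$ into $N_Q$ pieces of equal mass. Let $T_n$ send these pieces to the $N_Q$ sample points of $Q$, one piece to each. Then $|T_nx-x|\le\delta$, and $\mu(T_n^{-1}v)=\mu(Q)/N_Q$ for $v\in V\cap Q$. ∎

**Lemma 4.** *Assume (A1), (A2) and Eq.(3). Let $j=j_n\to\infty$ be integers such that $b=(j/n)^{1/d}$ satisfies $b\to0$ and $\delta=o(b)$. Put $L=(2/c_0)^{1/d}$.*

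*(a) For large $n$, $D_{(j)}(y)\le Lb$ for all $y\in C$.*

*(b) If $y_n\to y\in C^\circ$, then $D_{(j)}(y_n)/b\to(\eta_df(y))^{-1/d}$.*

*Proof.* Fix $r>0$, and let $N(y)$ count the points of $V\setminus\{y\}$ in $B(y,rb)$. Then $D_{(j)}(y)\le rb$ exactly when $N(y)/j\ge1$. By Eq.(3),

$$C\cap B(y,rb-\delta)\subset T_n^{-1}B(y,rb)\subset B(y,rb+\delta).$$

Since $f$ is bounded, $\delta=o(b)$ and $nb^d=j\to\infty$, Eq.(4) gives

$$N(y)/j=b^{-d}\mu(B(y,rb))+o(1)\quad\text{uniformly in }y.$$

For $r=L$ and $y\in C$, the right side is at least $2-o(1)$ by (A2). This proves (a). Along $y_n\to y\in C^\circ$, the right side tends to $\eta_df(y)r^d$. This limit is above or below $1$ according as $r$ is above or below $(\eta_df(y))^{-1/d}$, which proves (b). ∎

**Remark:** The theorems are now proved. We close with three variants of their setting.

(1) *Idealized degrees.* The proof of Theorem 2 uses only two properties of the degrees: $\deg\le2k$ and the first limit in Eq.(7). By (A1), $\rho$ is continuous on $C^\circ$. So the proof also covers the degrees $k\rho(v)$ used in the appendix of Qian and Saligrama.

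(2) *Undirected graphs.* Suppose two points are joined when either one selects the other, or only when both do, and count each edge in both directions. The proof for the cut is unchanged, since $r_n(T_nx)/h$ and $r_n(T_ny)/h$ both tend to $r(s)$. For the volume, use the second line of Eq.(4) with $y=x+hz$. Dominated convergence gives $vol(V^\pm)/(nk)\to\int_{C^\pm}f^2\eta_dr^d\,dx=\nu(C^\pm)$. So Theorem 2 holds as stated, and counting each crossing edge only once halves $C_d$.

(3) *Split samples.* Qian and Saligrama prove rank consistency at a fixed $y$ for a variant of $R$. Each comparison uses its own block of $m$ samples, and $G$ is a positively weighted average of the $D_{(j)}$ with $l/2\le j\le3l/2$. For $y\in C^\circ$, convergence in probability of this variant needs only (A1), $l\to\infty$, $l/m\to0$ and a number of comparisons tending to infinity.

To see this, let $x\in C$ satisfy $\mu(B(x,r))\sim\eta_df(x)r^d$ as $r\to0$. This holds at $y$ and, by Lebesgue's differentiation theorem, at $\mu$-almost every $x$. Chebyshev's inequality for the binomial count in $B(x,r(l/m)^{1/d})$ gives

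$$(m/l)^{1/d}D_{(\lceil\theta l\rceil)}(x)\to\big(\theta/(\eta_df(x))\big)^{1/d}$$

in probability for each $\theta>0$. By monotonicity this is uniform over $\theta\in[\frac12,2]$. Hence $G(x)$, divided by a constant independent of $x$, tends to $f(x)^{-1/d}$ in probability. Each indicator in $R(y)$ therefore differs from $\mathbb I\{f(x_i)\le f(y)\}$ with the same probability $o(1)$, and the law of large numbers gives $R(y)\to p(y)$ in probability. The same reasoning applies without splitting.
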